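# Exact Pooling of Small Vanilla and Deterministic Ensemble Kalman–Bucy Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the ensemble Kalman–Bucy filter (EnKBF) can be debiased without letting its ensemble size $N$ grow. We show that it can, for every linear Gaussian model and in every dimension. If each run is weighted by the inverse of its own propagator, then the weight, the weighted mean and the weighted covariance are all exactly unbiased. Independent runs of a fixed size can therefore be pooled to recover the Kalman–Bucy filter. Two members suffice for the deterministic variant. The vanilla variant needs three, and its weights have moments up to order $(N+1)^2/(8(N-1))$. Both restrictions are sharp. We deduce Monte Carlo error rates, which are uniform in time if the runs are periodically restarted. We also construct an estimator from two-member ensembles that has neither ensemble bias nor discretization bias, with finite variance and finite expected cost.

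## 1 Introduction

On a probability space $(\Omega,\mathcal F,\mathbb P)$, consider a signal $X_t\in\mathbb R^{d}$ and observations $Y_t\in\mathbb R^{d_y}$ satisfying

$$dY_t=CX_t\,dt+R_2^{1/2}dV_t,\qquad dX_t=AX_t\,dt+R_1^{1/2}dW_t. \tag{1.1}$$

The Brownian motions $V,W$ and the initial state $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$ are independent, $Y_0=0$, and $R_1,R_2$ are positive definite. The filtering problem is to find the law $\eta_t$ of $X_t$ given $\mathscr F_t=\sigma(Y_s:s\le t)$. The Kalman–Bucy filter solves it. The EnKBF approximates that solution by replacing the exact covariance with the sample covariance of $N$ interacting members; see [3] for a survey.

This replacement creates a bias. The sample covariance solves a Riccati equation perturbed by a local martingale [8], and since the Riccati drift is concave, it is too small on average. Bishop and Del Moral [2] bound the bias by $\mathcal O(1/N)$, uniformly in time, for fully observed signals and large enough $N$. The scalar case is studied in detail in [4], and the multivariate discrete-time case in [7].

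The multilevel and multi-index filters of [5, 10, 11] control this error by including larger and larger ensembles. Álvarez, Chada and Jasra [1] propose to remove it by randomizing both the time step and the ensemble size, following [12, 17]. Their basic object is a pool of independent EnKBFs, averaged with weights proportional to their sizes. These sizes must be unbounded, so the implementation in [1] truncates them and some bias returns. This suggests a question.

*Can independent EnKBFs of one fixed, small size be pooled with other weights, so that no bias remains?*

One might expect not, since a two-member ensemble has a covariance of rank one however large $d$ is. We show that the answer is yes.

- With the inverse propagator of a run as its weight, the weighted statistics of the unmodified filters are exactly unbiased (Theorem 2.1). No stability or observability is assumed, and $N$ is not related to $d$.
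- The deterministic variant needs only $N\ge2$. The vanilla variant needs $N\ge3$ for the identity and $N\ge13$ for finite variance, and neither number can be lowered (Theorem 2.2).
- Pooling attains the Monte Carlo rate in the total number of members (Theorem 3.1). For detectable models, periodic restarts make this uniform in time (Theorem 3.2).
- Assimilating at Poisson times also removes the discretization bias, at any fixed mean step. This gives an unbiased estimator with mean square error (MSE) $\epsilon^2$ at expected cost $\mathcal O(\epsilon^{-2})$, in which every ensemble has two members (Theorem 3.3).

The closest finite-ensemble result we know is that of Popov and Sandu [14], who derive exact inflation and mean corrections for an idealized scalar filter. Pooling by weights has two other precedents. Independent particle filters can be pooled using their likelihood estimates [6], and determinantal averaging [9] removes the inversion bias of subsampled Hessians. Unlike likelihood weights, ours do not depend on the data.

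Our algebra is the classical Hamiltonian linearization of the Riccati equation [15], applied to the Riccati diffusion of [8]. The main work is to decide when the resulting local martingale is a martingale. To our knowledge, the identity and its thresholds are new.

Section 2 recalls the filters and states the identity. Section 3 builds the estimators, Section 4 gives two explicit examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Background

Throughout, $\|\cdot\|$ is the spectral norm. The constants $\mathsf C<\infty$ and $\mathsf c>0$ may change from line to line. They may depend on the model and, unless stated otherwise, on a fixed time horizon.

### 2.1 Kalman–Bucy filter

Put $S=C^\top R_2^{-1}C$ and $\widetilde Y=C^\top R_2^{-1}Y$. Then $\eta_t=\mathcal N(\mathcal M_t,\mathcal P_t)$, where

$$d\mathcal M_t=(A-\mathcal P_tS)\mathcal M_t\,dt+\mathcal P_t\,d\widetilde Y_t,\qquad \partial_t\mathcal P_t=\mathrm{Ricc}(\mathcal P_t), \tag{2.1}$$

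and $\mathrm{Ricc}(Q)=AQ+QA^\top-QSQ+R_1$.

### 2.2 Ensemble Kalman–Bucy filters

Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mathcal N(\mathcal M_0,\mathcal P_0)$. The vanilla and deterministic filters are, respectively,

$$\textbf{(F1)}\quad d\xi^i_t=A\xi^i_tdt+R_1^{1/2}d\overline W^i_t+P^N_tC^\top R_2^{-1}\big(dY_t-C\xi^i_tdt-R_2^{1/2}d\overline V^i_t\big),$$

$$\textbf{(F2)}\quad d\xi^i_t=A\xi^i_tdt+R_1^{1/2}d\overline W^i_t+P^N_tC^\top R_2^{-1}\big(dY_t-\tfrac12C(\xi^i_t+m^N_t)dt\big),$$

where

$$m_t^N=\frac1N\sum_{i=1}^N\xi_t^i,\qquad P_t^N=\frac1{N-1}\sum_{i=1}^N(\xi^i_t-m^N_t)(\xi^i_t-m^N_t)^\top .$$

The initial members and the Brownian motions $\overline W^i,\overline V^i$ are independent of each other and of $(X,Y)$. *Independent runs* use independent copies of these inputs and the same data $Y$.

### 2.3 The weights and the main result

Define the weight of a run, and its exact counterpart, by

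$$\partial_t\Psi^N_t=-\Psi^N_t(A-P^N_tS),\qquad \partial_t\overline\Psi_t=-\overline\Psi_t(A-\mathcal P_tS),\qquad \Psi_0^N=\overline\Psi_0=I. \tag{2.2}$$

Thus $\Psi_t^N$ is the inverse of the matrix that propagates perturbations of the ensemble mean from time $0$ to time $t$. We collect the weighted statistics in the $d\times(2d+1)$ matrices

$$\Phi_t^N=\Psi^N_t\,(I,\;P_t^N,\;m_t^N),\qquad \overline\Phi_t=\overline\Psi_t\,(I,\;\mathcal P_t,\;\mathcal M_t),$$

and we set

$$q_N=\frac{(N+1)^2}{8(N-1)}.$$

**Theorem 2.1.** *Consider (F1) with $N\ge3$, or (F2) with $N\ge2$, for any model (1.1).*

*(i) For every $t\ge0$, $\Phi^N_t$ is integrable and*

$$\mathbb E[\Phi_t^N\mid\mathscr F_t]=\overline\Phi_t. \tag{2.3}$$

*In particular,*

$$\mathcal M_t=\mathbb E[\Psi_t^N]^{-1}\,\mathbb E[\Psi^N_tm_t^N\mid\mathscr F_t],\qquad \mathcal P_t=\mathbb E[\Psi_t^N]^{-1}\,\mathbb E[\Psi^N_tP_t^N].$$

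*(ii) We have $\mathbb E\|\Phi_t^N\|^q<\infty$ for $1\le q\le q_N$ in case (F1), and for all $q\ge1$ in case (F2).*

*(iii) For each $T$ there is a constant $\mathsf C$, independent of $N$, such that*

$$\sup_{t\le T}\mathbb E\|\Phi^N_t-\overline\Phi_t\|^2\le \mathsf C/N \tag{2.4}$$

*for all $N\ge13$ in case (F1) and all $N\ge2$ in case (F2).*

The restrictions on (F1) are already necessary for scalar signals.

**Theorem 2.2.** *Consider (F1) with $d=1$, $S>0$ and $\mathcal P_0>0$, and let $t>0$.*

*(i) If $N=2$, then $\mathbb E[\Psi_t^NP_t^N]<\mathbb E[\Psi_t^N]\,\mathcal P_t<\infty$.*

*(ii) If $q>q_N$, then $\mathbb E[(\Psi_t^N)^q]=\infty$. In particular, the weight has infinite variance for $N\le12$.*

**Remark 2.1.** The identity holds because $\Phi^N$ solves a *linear* equation, whose coefficients do not involve $N$, perturbed by a local martingale; see (A.3). For (F1) with $N=2$, this local martingale can fail to be a martingale.

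## 3 Unbiased Estimation

We now turn Theorem 2.1 into estimators. We first treat the ensemble size, then long horizons, and finally the time discretization.

### 3.1 Pooling

Take $M$ independent runs of sizes $N_1,\dots,N_M$, and let $N_{\rm tot}=\sum_jN_j$. Write $\Phi^{(j)}_t$ for the matrix of run $j$, and define

$$(\widehat\Psi,\widehat J,\widehat K)=\sum_{j=1}^M\frac{N_j}{N_{\rm tot}}\Phi_t^{(j)},\qquad \widehat P=\widehat\Psi^{-1}\widehat J,\qquad \widehat m=\widehat\Psi^{-1}\widehat K. \tag{3.1}$$

Both estimates are set to zero if $\widehat\Psi$ is singular. Replacing every weight by $I$ gives the pooling rule of [1].

**Theorem 3.1.** *(i) If all runs have one size $N$ as in Theorem 2.1(i), then $(\widehat m,\widehat P)\to(\mathcal M_t,\mathcal P_t)$ almost surely as $M\to\infty$.*

*(ii) If all sizes are as in Theorem 2.1(iii), then for $0<\epsilon\le1$,*

$$\mathbb P\big(|\widehat m-\mathcal M_t|+\|\widehat P-\mathcal P_t\|>\epsilon\big)\le\frac{\mathsf C}{\epsilon^2N_{\rm tot}},$$

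*where $\mathsf C$ does not depend on $M,N_1,\dots,N_M$.*

### 3.2 Long time horizons

Our bounds on the weights grow exponentially with $t$. We avoid this growth by letting the runs communicate once per time window.

Suppose that $(A,C)$ is detectable, so that $\mathcal P_t$ is bounded. Fix $\varpi\ge\sup_t\|\mathcal P_t\|$ and let $\mathcal K=\{Q\succeq0:\|Q\|\le\varpi\}$.

**Algorithm 1 (pooling with restarts).**

1. **Input:** a window length $T_0$ and sizes $N_1,\dots,N_M$. Set $(\widehat m_0,\widehat P_0)=(\mathcal M_0,\mathcal P_0)$.
2. **Iterate:** at time $kT_0$, start $M$ independent runs from $\mathcal N(\widehat m_k,\widehat P_k)$, each with weight $I$. Form (3.1) at time $(k+1)T_0$.
3. **Update:** if $\widehat\Psi$ is invertible and $\|\widehat\Psi^{-1}\|\le1$, set $\widehat m_{k+1}=\widehat m$ and let $\widehat P_{k+1}$ be the Frobenius projection of $\widehat P$ onto $\mathcal K$. Otherwise set $\widehat m_{k+1}=e^{T_0A}\widehat m_k$ and $\widehat P_{k+1}=\widehat P_k$.

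**Theorem 3.2.** *There are $T_0$, $N_*$ and $\mathsf C$, depending only on the model and on $\varpi$, with the following property. For any sizes as in Theorem 2.1(iii) with $N_{\rm tot}\ge N_*$,*

$$\sup_{k\ge0}\mathbb E\big[|\widehat m_k-\mathcal M_{kT_0}|^2+\|\widehat P_k-\mathcal P_{kT_0}\|^2\big]\le \mathsf C/N_{\rm tot}.$$

For (F2), each run may have just two members, whatever the number of unstable directions of $A$.

### 3.3 Removing the time discretization

Theorem 2.1 concerns the continuous-time filters, not their Euler schemes. We now give a scheme with finitely many steps that preserves (2.3). It uses the exact Gaussian transitions of the signal, and the values of $Y$ at finitely many random times.

Fix $h>0$ and $N\ge2$. Let $O$ be an $N\times(N-1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^\top$. An ensemble is determined by its mean $m$ and by

$$Z=(N-1)^{-1/2}(\xi^1,\dots,\xi^N)\,O, \tag{3.2}$$

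and its covariance is $P=ZZ^\top$. Give the run its own Poisson process $\Pi$ of rate $1/h$. Let $\delta_t$ be the increment of $\widetilde Y$ since the last jump of $\Pi$, or since time $0$ if there has been no jump.

Between jumps, the members move independently according to the signal equation, and $\partial_t\Psi=-\Psi A$, with $\Psi_0=I$. At a jump we make the following square-root analysis step, with left limits on the right-hand sides:

$$\begin{aligned}
Z&\leftarrow Z(I+hZ^\top SZ)^{-1/2},\qquad \Psi\leftarrow\Psi(I+hPS),\\
m&\leftarrow(I+hPS)^{-1}\big[m+(P-hR_1-hPA^\top)\,\delta\big].
\end{aligned} \tag{3.3}$$

The output of the run is $\Phi_t^{N,h}=\Psi_t(I,\,P_t,\,m_t+P_t\delta_t)$.

**Proposition 3.1.** *For all $N\ge2$, $h>0$ and $t\ge0$, the matrix $\Phi^{N,h}_t$ is square integrable and $\mathbb E[\Phi_t^{N,h}\mid\mathscr F_t]=\overline\Phi_t$.*

It remains to invert $\overline\Psi_t$ without bias. We use a randomly truncated Neumann series, a standard device [13]. Let $\mu_1>0$ be a lower bound for the smallest eigenvalue of $\overline\Psi_t^\top\overline\Psi_t$, and let $\mu_2$ be an upper bound for $\mathbb E\|\Psi_t\|^2$. Put $\gamma=\mu_1/\mu_2^2$ and choose $p\in(1-\gamma\mu_1,1)$.

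**Algorithm 2 (unbiased estimator).**

1. **Sample** an independent integer $L$ with $\mathbb P(L\ge k)=p^k$ for $k\ge0$.
2. **Generate** $2(L+1)$ independent runs of (3.3). Denote their outputs at time $t$ by $(\Psi_k,J_k,K_k)$ and $(\Psi'_k,J'_k,K'_k)$, for $0\le k\le L$.
3. **Output**, with $T_k=I-\gamma\Psi_k'^\top\Psi_k$ and the empty product equal to $I$,

$$(\widetilde P,\widetilde m)=\gamma\sum_{k=0}^Lp^{-k}\,T_k\cdots T_1\,\Psi_0'^\top(J_0,K_0). \tag{3.4}$$

**Theorem 3.3.** *For every $N\ge2$ and $h>0$, the estimator (3.4) is square integrable and*

$$\mathbb E[(\widetilde P,\widetilde m)\mid\mathscr F_t]=(\mathcal P_t,\mathcal M_t).$$

*The total number of steps it uses has a finite exponential moment.*

### 3.4 Discussion on costs

Averaging copies of (3.4) gives MSE $\epsilon^2$ at expected cost $\mathcal O(\epsilon^{-2})$, with $N=2$ and $h$ fixed. The scheme of [1] needs unbounded ensembles and arbitrarily fine grids. Its cost is $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\beta})$ for any $\beta>0$, under a variance assumption.

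If $\varphi$ is a polynomial, then $\eta_t(\varphi)$ is a polynomial in $(\mathcal M_t,\mathcal P_t)$. Products of independent copies of (3.4) therefore estimate it without bias.

The weights need not be formed in order to compute $\widetilde m$. A product of $\Psi_t$ or $\Psi_t^\top$ with a vector is one sweep through the stored ensembles. However, our constants depend on $d$, and those of Theorems 3.1 and 3.3 can grow exponentially with $t$. We do not claim that these estimators are cheaper than solving (2.1) when that is feasible.

## 4 Two Explicit Examples

The proof of Theorem 2.1 does not use the invertibility of $R_1$. We may therefore illustrate it with $A=R_1=0$ and $C=R_2=\mathcal P_0=I$, for which $\mathcal P_t=I/(1+t)$. Take $N=2$.

**The deterministic filter.** Here $P_t^N=(I+tP_0^N)^{-1}P^N_0$ has rank one and trace at most $1/t$. By rotational symmetry, $\mathbb EP^N_t\preceq I/(td)$. With $t=1$ and $d=500$, the plain average of infinitely many runs is too small by a factor of at least $250$.

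On the other hand, $\Psi_t^N=I+tP_0^N$ and $\Psi_t^NP_t^N=P_0^N$ are both unbiased. In this static case, (3.1) amounts to averaging linear systems before solving them.

**The vanilla filter.** Let $d=1$. Then $dZ=-Z^3dt-Z^2dB$ for a Brownian motion $B$, and $J=\Psi^NZ^2$ satisfies $dJ=-2ZJ\,dB$. Stop when $|Z|$ reaches a high level, and change measure by $J/J_0$. By Girsanov's theorem and Itô's formula, $1/Z$ becomes a stopped Brownian motion. Letting the level tend to infinity gives

$$\mathbb E[\Psi^N_tP^N_t\mid P_0^N]=P_0^N\,\mathrm{erf}\big((2tP_0^N)^{-1/2}\big)<P_0^N.$$

The fraction of mass lost is the probability that this Brownian motion reaches zero by time $t$.

## 5 Conclusion

Removing the bias of the EnKBF does not require large ensembles. The law of a run with two deterministic or three vanilla members determines the Kalman–Bucy filter through an explicit weighted average. Perturbing the observations makes the weights heavy-tailed, and the number of moments that can be guaranteed is $q_N$, whatever the dimension.

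Two directions remain open. One is to bound the variance of the pooled estimator in terms of an effective dimension. The other is to treat localized or nonlinear filters, whose covariances do not solve a Riccati diffusion.

## Appendix A. Proofs

### A.1 The linear system

We drop the superscript $N$. Put $\kappa=1$ for (F1) and $\kappa=0$ for (F2), and let

$$n=N-1,\qquad \nu=2\kappa/n,\qquad \sigma=\big(R_1^{1/2},\,-\kappa PC^\top R_2^{-1/2}\big),\qquad \Sigma=\sigma\sigma^\top=R_1+\kappa PSP.$$

In the coordinates (3.2), the filters become

$$\begin{aligned}
dZ&=\big(A-\tfrac{1+\kappa}2PS\big)Z\,dt+n^{-1/2}\sigma\,dB,\\
dm&=(A-PS)m\,dt+P\,d\widetilde Y+N^{-1/2}\sigma\,d\beta .
\end{aligned} \tag{A.1}$$

Here $B$ and $\beta$ are matrix and vector Brownian motions, and $B,\beta,Z_0,m_0,Y$ are independent. The equation for $Z$ has locally Lipschitz coefficients, and we show below that it does not explode. Itô's formula gives

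$$dP=\mathrm{Ricc}(P)\,dt+d\mathbb M,\qquad d\mathbb M=n^{-1/2}\big(\sigma\,dB\,Z^\top+Z\,dB^\top\sigma^\top\big). \tag{A.2}$$

Let $J=\Psi P$ and $K=\Psi m$. Since $\Psi$ has finite variation, the product rule yields

$$\begin{aligned}
d\Psi&=(-\Psi A+JS)\,dt,\\
dJ&=(\Psi R_1+JA^\top)\,dt+\Psi\,d\mathbb M,\\
dK&=J\,d\widetilde Y+N^{-1/2}\Psi\sigma\,d\beta .
\end{aligned} \tag{A.3}$$

The blocks $(\overline\Psi,\overline J,\overline K)$ of $\overline\Phi$ solve the same system without the terms in $\mathbb M$ and $\beta$. Hence

$$(\overline\Psi_t,\overline J_t)=(I,\mathcal P_0)e^{t\mathcal H},\qquad \overline K_t=\mathcal M_0+\int_0^t\overline J_s\,d\widetilde Y_s,\qquad \mathcal H=\begin{pmatrix}-A&R_1\\S&A^\top\end{pmatrix}. \tag{A.4}$$

### A.2 A Lyapunov function

Fix a unit vector $v$ and let $x=\Psi^\top v$, so that $\partial_tx=(SP-A^\top)x$. Define

$$F=x^\top(I+P)x,\quad D=\det(I+P),\quad w=\mathrm{tr}(SP),\quad \rho=\frac{|x|^2}F,\quad b=\frac{x^\top PSPx}F .$$

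Since $\|P^{1/2}SP^{1/2}\|\le w$ and $\|I+P\|\le D$, we have

$$0\le b\le w(1-\rho),\qquad |v^\top(\Psi,J)|^2=|x|^2+|Px|^2\le FD. \tag{A.5}$$

We write $\mathcal LU$ for the drift of an Itô process $U$, and $\Gamma(U,U')$ for the time derivative of the bracket $\langle U,U'\rangle$.

**Lemma A.1.** *The following hold with constants independent of $N$ and $v$.*

*(i) Let $c\ge a\ge\frac12$ and $\theta=a+c$. If $\chi:=a-c+\nu\theta(\theta-1)\le0$, then*

$$\mathcal L(F^aD^c)\le(\mathsf C-w\rho/4)\,F^aD^c.$$

*(ii) If $\nu\le1$, then $U=(FD)^{1/2}(1+\log D)$ satisfies $\mathcal LU\le\mathsf CU$.*

*(iii) If $\nu\le1$, then $\mathcal LF^{1/4}\ge-\mathsf CF^{1/4}$ and $\mathcal LF\ge\frac12x^\top PSPx-\mathsf CF$.*

*Proof.* Put $f=\log F$, $g=\log D$, $G=(I+P)^{-1}$ and $r=1+\sqrt{\rho b}$. For symmetric matrices $H,H'$, equation (A.2) gives the Itô products

$$\begin{aligned}
\mathrm{tr}(H\,d\mathbb M)\,\mathrm{tr}(H'd\mathbb M)&=\tfrac4n\,\mathrm{tr}(HPH'\Sigma)\,dt,\\
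\mathrm{tr}(G\,d\mathbb M\,G\,d\mathbb M)&=\tfrac2n\big[\mathrm{tr}(GPG\Sigma)+\mathrm{tr}(GP)\,\mathrm{tr}(G\Sigma)\big]dt .
\end{aligned}$$

We begin with $F$, for which

$$dF=\big(x^\top PSPx+x^\top R_1x-2x^\top Ax+2x^\top SPx\big)dt+x^\top d\mathbb M\,x.$$

By Cauchy–Schwarz, $|x^\top SPx|\le\mathsf CF\sqrt{\rho b}$. Therefore

$$\frac{\mathcal LF}F=b+\mathcal O(r),\qquad \Gamma(f,f)=2\nu(1-\rho)b+\mathcal O(1),\qquad \mathcal Lf=b-\nu(1-\rho)b+\mathcal O(r). \tag{A.6}$$

Next consider $g$. The matrices $PG=I-G$, $P-P^2G$ and $P-P^3G^2$ have norm at most $2$. It follows that

$$\mathrm{tr}(G\,\mathrm{Ricc}(P))=-w+\mathcal O(1),\qquad \mathrm{tr}(GPG\Sigma)=\kappa w+\mathcal O(1).$$

Also $\mathrm{tr}(GP)\,\mathrm{tr}(G\Sigma)\ge\mathrm{tr}(GPG\Sigma)$, because $G^{1/2}PG^{1/2}$ and $G^{1/2}\Sigma G^{1/2}$ are positive semidefinite. From $dg=\mathrm{tr}(G\,dP)-\frac12\mathrm{tr}(G\,d\mathbb M\,G\,d\mathbb M)$ we obtain

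$$\mathcal Lg\le-(1+\nu)w+\mathsf C,\qquad \Gamma(g,g)=2\nu w+\mathcal O(1). \tag{A.7}$$

Finally, $|x^\top GPSPx|\le\mathsf CF\sqrt{\rho b}$, so

$$\Gamma(f,g)=\frac4{nF}\,x^\top(I-G)\Sigma x=2\nu b+\mathcal O(r). \tag{A.8}$$

(i) Let $\alpha=1+\nu(2c+a-1)$, so that $\alpha\ge1+\nu/2$. Applying (A.6)–(A.8) to $e^{af+cg}$ gives

$$\frac{\mathcal L(F^aD^c)}{F^aD^c}\le ab\big[\alpha+\nu(1-a)\rho\big]+cw\big[\nu(c-1)-1\big]+\mathsf Cr .$$

By (A.5) and $1-a\le\frac12$,

$$b\big[\alpha+\nu(1-a)\rho\big]\le w(1-\rho)(\alpha+\nu\rho/2)\le w(\alpha-\rho).$$

Since $a\alpha+c[\nu(c-1)-1]=\chi$, the ratio is at most $\chi w-w\rho/2+\mathsf C(1+\sqrt{w\rho})$. Young's inequality proves (i).

(ii) Use (i) with $a=c=\frac12$, for which $\chi=0$. Then

$$\begin{aligned}
\frac{\mathcal LU}{(FD)^{1/2}}&\le(1+g)(\mathsf C-w\rho/4)+\mathcal Lg+\tfrac12\Gamma(f+g,g)\\
&\le\mathsf C(1+g)-w\rho/4+(\nu-1)w+\mathsf C\sqrt{w\rho}.
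\end{aligned}$$

When $\nu\le1$, this is at most $\mathsf C(1+g)$.

(iii) By (A.6),

$$\frac{\mathcal LF^{1/4}}{F^{1/4}}=\frac b4\Big[1-\frac34\nu(1-\rho)\Big]+\mathcal O(r)\ge \frac b{16}-\mathsf C(1+\sqrt b),$$

which is bounded below. Likewise $\mathcal LF/F\ge b/2-\mathsf C$. ∎

Let $\tau_k=\inf\{t:D_t\ge k\}$. By (A.7), $\mathbb P(\tau_k\le t)\log k\le\mathbb E\log D_0+\mathsf Ct$. So $\tau_k\uparrow\infty$ and there is no explosion.

Moreover, $F_0\le D_0\le(1+\mathrm{tr}P_0)^d$, and each moment of this variable is bounded uniformly in $N$. Under the conditions of Lemma A.1, the nonnegative processes $e^{-\mathsf Ct}F_t^aD_t^c$ and $e^{-\mathsf Ct}U_t$ are therefore supermartingales.

### A.3 Proof of Theorem 2.1

The hypotheses say exactly that $\nu\le1$. Let $q$ be as in part (ii). The value $q=1$ is always allowed, since $q_N\ge1$.

*Step 1: moments of $(\Psi,J)$.* Take $a=q/2$, so that $\chi=q-\theta+\nu\theta(\theta-1)$. For (F2), choose $\theta=q$, which gives $\chi=0$. For (F1), choose $\theta=(n+2)/4$, which gives $\chi=q-q_N\le0$. In this case $\theta\ge q_N$ because $n\ge2$.

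In both cases $c=\theta-a\ge a$. Lemma A.1(i) then gives

$$\mathbb E(F_\tau D_\tau)^{q/2}\le\mathsf C\qquad\text{for all stopping times }\tau\le t. \tag{A.9}$$

By (A.5), $(\Psi_t,J_t)\in L^q$.

*Step 2: the mean of $(\Psi,J)$.* By (A.3), $\Lambda_s=(\Psi_s,J_s)e^{-s\mathcal H}$ is a local martingale. Its increments up to time $t\wedge\tau_k$ are bounded, so $\mathbb E\Lambda_{t\wedge\tau_k}=(I,\mathcal P_0)$. By Lemma A.1(ii),

$$\mathbb E\big[|v^\top\Lambda_{\tau_k}|;\ \tau_k\le t\big]\le\frac{\mathsf C\,\mathbb EU_{t\wedge\tau_k}}{1+\log k}\longrightarrow0 .$$

By Step 1 and dominated convergence, $\mathbb E[\Lambda_t;\tau_k>t]\to\mathbb E\Lambda_t$. Thus $\mathbb E(\Psi_t,J_t)=(\overline\Psi_t,\overline J_t)$. These two blocks are independent of $Y$, so (2.3) holds for them.

*Step 3: the block $K$.* Let $\mathcal I_t=\int_0^tx_s^\top P_sSP_sx_s\,ds$ and $F_t^*=\sup_{s\le t}F_s$. We claim that

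$$\mathbb E\big[(F_t^*)^{q/2}+\mathcal I_t^{q/2}\big]<\infty. \tag{A.10}$$

By Lemma A.1(iii), $e^{\mathsf Cs}F_s^{1/4}$ stopped at $\tau_k$ is a submartingale. Doob's inequality in $L^{2q}$ and (A.9) bound the first term in (A.10).

If $q\ge2$, the second term is bounded using $\mathcal I_t\le\|S\|\int_0^tF_sD_s\,ds$, Jensen's inequality and (A.9).

If $q<2$, we use Lenglart's inequality [16, Chapter IV, §4]. It applies to continuous, adapted, nonnegative, increasing processes $\mathcal I,\mathcal A$ such that $\mathbb E\mathcal I_\tau\le\mathbb E\mathcal A_\tau$, conditionally on the initial $\sigma$-field, for all stopping times $\tau\le t$. Its conclusion is $\mathbb E\mathcal I_t^\alpha\le\frac{2-\alpha}{1-\alpha}\mathbb E\mathcal A_t^\alpha$ for $0<\alpha<1$. By Lemma A.1(iii) and localization, the hypothesis holds with $\mathcal A=\mathsf CF^*$. This proves (A.10).

Now put $u_s=R_2^{-1}CP_sx_s$. By (A.3),

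$$v^\top K_t=v^\top m_0+\int_0^tu_s^\top dY_s+N^{-1/2}\int_0^tx_s^\top\sigma_s\,d\beta_s .$$

Given $Z$, both integrals are Gaussian, with second moments at most $\mathsf C(\mathcal I_t+F_t^*)$. So $K_t\in L^q$, which completes (ii). The last integral is centred given $(Z,Y)$.

The map $u\mapsto\int_0^tu^\top dY$ is bounded and linear from $L^2[0,t]$ to $L^2(\mathbb P)$. Our $u$ is independent of $Y$, and $\mathbb E\|u\|_{L^2[0,t]}<\infty$ by (A.10). Approximating $u$ by simple random elements gives

$$\mathbb E\Big[\int_0^tu_s^\top dY_s\,\Big|\,\mathscr F_t\Big]=\int_0^t(\mathbb Eu_s)^\top dY_s=v^\top\int_0^t\overline J_s\,d\widetilde Y_s .$$

Together with (A.4), this proves (i).

*Step 4: the variance.* Take $a=1$ and $c=2$. Then $\chi=6\nu-1$, which is nonpositive exactly when $\kappa=0$ or $N\ge13$. In these cases $\sup_{t\le T}\mathbb E[F_tD_t^2]\le\mathsf C$, uniformly in $N$. By (A.2), the bracket of $\int d\mathbb M\,x$ has a density whose trace is at most

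$$\frac2n\big(\mathrm{tr}\Sigma\;x^\top Px+\mathrm{tr}P\;x^\top\Sigma x\big)\le\frac{\mathsf C}NFD^2 .$$

Also $\mathbb E\|P_0-\mathcal P_0\|^2\le\mathsf C/N$. Itô's isometry applied to $\Lambda$ proves (2.4) for $(\Psi,J)$. The bound for $K$ follows from

$$K_t-\overline K_t=m_0-\mathcal M_0+\int_0^t(J_s-\overline J_s)\,d\widetilde Y_s+N^{-1/2}\int_0^t\Psi_s\sigma_s\,d\beta_s. \qquad ∎$$

**Remark A.1.** For sizes as in part (iii), the proof uses only that $Y$ is independent of the inputs of the run and that $\mathbb E|\int_0^Tu^\top dY|^2\le c_Y\|u\|^2_{L^2[0,T]}$ for deterministic $u$. So (2.3) and (2.4) also hold for a run started from any $\mathcal N(\mu,Q)$, compared with (2.1) started from $(\mu,Q)$. The bound is $\mathsf C/N$ for $(\Psi,J)$ and $\mathsf C(1+c_Y)/N$ for $K$, uniformly over bounded sets of $Q$.

### A.4 Proof of Theorem 2.2

Here $\Psi_t=\exp\int_0^t(SP_s-A)\,ds$, and $P$ has generator

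$$\mathcal G=(2Ap+R_1-Sp^2)\,\partial_p+\nu p(R_1+Sp^2)\,\partial_p^2 .$$

For $k>0$ we have, as $p\to\infty$,

$$\mathcal Gp^k=kSp^{k+1}\big(\nu(k-1)-1+o(1)\big). \tag{A.11}$$

Let $\varsigma_\lambda=\inf\{t:P_t\ge\lambda\}$.

**Lemma A.2.** *Let $\pi$ be continuous and $k_1>k_2$. Suppose that $(\mathcal G+\pi)p^{k_1}\ge0$ and $(\mathcal G+\pi)p^{k_2}\le-\mathsf cp^{k_1}$ for all $p\ge p_0>0$. Then, for every $t>0$,*

$$\liminf_{\lambda\to\infty}\ \lambda^{k_1}\,\mathbb E\Big[e^{\int_0^{\varsigma_\lambda}\pi(P_s)ds};\ 0<\varsigma_\lambda\le t\Big]>0 .$$

*Proof.* Let $H(s,p)=(t-s)p^{k_1}-\mathsf Cp^{k_2}$, with $\mathsf C\ge\max(1/\mathsf c,\,tp_0^{k_1-k_2})$. Then $(\partial_s+\mathcal G+\pi)H\ge0$ for $s\le t$ and $p\ge p_0$. Moreover $H\le tp^{k_1}$, and $H\le0$ if $s=t$ or $p=p_0$.

Choose $p_1>p_0$ such that $H(0,p)\ge1$ for $p\ge p_1$, and let $\lambda>2p_1$. On the event $\{p_1\le P_0\le2p_1\}$, stop $e^{\int_0^s\pi(P_u)du}H(s,P_s)$ at time $t$ or when $P$ leaves $(p_0,\lambda)$. The result is a bounded submartingale, whose final value is positive only if $P$ exits at $\lambda$. So the expression in the lemma is at least $t^{-1}\mathbb P(p_1\le P_0\le2p_1)$. This is positive because $P_0$ is a scaled chi-square variable. ∎

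*Proof of (i).* Now $\nu=2$. Lemma A.1(i) still applies with $a=c=\frac12$, so $\mathbb E(\Psi_t+J_t)$ is locally bounded. Stopping (A.3) at $\varsigma_\lambda$ and letting $\lambda\to\infty$ gives

$$\mathbb EJ_t=\mathcal P_0+\int_0^t(R_1\mathbb E\Psi_s+A\,\mathbb EJ_s)\,ds-\ell_t,\qquad \ell_t=\lim_{\lambda\to\infty}\mathbb E[J_{\varsigma_\lambda};\varsigma_\lambda\le t].$$

The function $\ell$ is nondecreasing, and $\ell_0=0$.

Take $\pi(p)=Sp-2A$. Then $(\mathcal G+\pi)p=R_1$, and $(\mathcal G+\pi)p^{3/4}\sim-\frac18Sp^{7/4}$ by (A.11). Lemma A.2 shows that $\ell_t>0$ for all $t>0$.

Let $\Delta_t=\mathbb EJ_t-\mathcal P_t\mathbb E\Psi_t$. By (2.1) and (A.3), $\Delta_t=\int_0^t(A-S\mathcal P_s)\Delta_s\,ds-\ell_t$. Hence

$$\Delta_t=-\int_0^te^{\int_s^t(A-S\mathcal P_u)du}\,d\ell_s<0 .$$

*Proof of (ii).* Apply Lemma A.2 with $\pi=0$, $k_1=\frac32+\frac1\nu$ and $k_2=k_1-1$. Its hypotheses follow from (A.11), so for large $\lambda$,

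$$\mathbb P(0<\varsigma_\lambda\le t/2)\ge\mathsf c\,\lambda^{-k_1}. \tag{A.12}$$

Let $\mathcal B=\mathcal G+q(Sp-A)$ and $\theta=(1+\nu)/(2\nu)$. For a $C^2$ function $\psi$,

$$\mathcal B\big[p^\theta\psi(\log(p/\lambda))\big]=Sp^{1+\theta}\,(\alpha_2\psi''+\alpha_1\psi'+\alpha_0\psi).$$

The $\alpha_i$ depend only on $p$, and $(\alpha_2,\alpha_1,\alpha_0)\to(\nu,0,q-q_N)$ as $p\to\infty$.

Put $\omega=\sqrt{(q-q_N)/(8\nu)}$. Let $\psi(u)=\cos^4(\omega u)$ between its two zeros nearest the origin, and $\psi=0$ elsewhere. With $z=\tan(\omega u)$, we have $\psi'=-4\omega z\psi$ and $\psi''=\omega^2(12z^2-4)\psi$. Minimizing over $z$ gives

$$\alpha_2\psi''+\alpha_1\psi'+\alpha_0\psi\ge\Big(\alpha_0-4\alpha_2\omega^2-\frac{\alpha_1^2}{3\alpha_2}\Big)\psi,$$

and the factor on the right tends to $(q-q_N)/2>0$.

For large $\lambda$, the function $H_\lambda(p)=p^\theta\psi(\log(p/\lambda))$ therefore satisfies

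$$\mathcal BH_\lambda\ge\mathsf c\lambda H_\lambda,\qquad \sup H_\lambda\le\mathsf CH_\lambda(\lambda).$$

Apply Itô's formula from time $\varsigma_\lambda$, stopping when $P$ leaves the support of $H_\lambda$. On $\{0<\varsigma_\lambda<\infty\}$, it shows that the conditional mean of $(\Psi_{\varsigma_\lambda+t/2}/\Psi_{\varsigma_\lambda})^q$ is at least $\mathsf c\,e^{\mathsf c\lambda t/2}$.

Since $e^{As}\Psi_s$ is nondecreasing, (A.12) now gives $\mathbb E\Psi_t^q\ge\mathsf c\,\lambda^{-k_1}e^{\mathsf c\lambda t/2}$. Let $\lambda\to\infty$. Finally, $q_N<2$ for $2\le N\le12$. ∎

### A.5 Proof of Theorem 3.1

Given $Y$, the runs are independent. Part (i) follows from the strong law of large numbers, (2.3) and the invertibility of $\overline\Psi_t$.

For (ii), (2.3) and (2.4) give

$$\mathbb E\|(\widehat\Psi,\widehat J,\widehat K)-\overline\Phi_t\|^2\le\mathsf C\sum_j\frac{N_j^2}{N_{\rm tot}^2}\frac1{N_j}=\frac{\mathsf C}{N_{\rm tot}} .$$

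So $\|\widehat\Psi^{-1}\|\le2\|\overline\Psi_t^{-1}\|$ outside an event of probability at most $\mathsf C/N_{\rm tot}$. When $\widehat\Psi$ is invertible,

$$\widehat\Psi\,(\widehat P-\mathcal P_t,\ \widehat m-\mathcal M_t)=(\widehat J-\overline J_t,\ \widehat K-\overline K_t)-(\widehat\Psi-\overline\Psi_t)(\mathcal P_t,\mathcal M_t). \tag{A.13}$$

Since $\widehat\Psi$ is independent of $\mathcal M_t$, the right side has second moment at most $\mathsf C/N_{\rm tot}$. Chebyshev's inequality finishes the proof. ∎

### A.6 Proof of Theorem 3.2

No constant in this proof depends on $k$.

*Choice of the window.* Let $\phi_t(Q)$ be the Riccati flow, and let $\mathcal E_{s,t}(Q)$ be the propagator of $A-\phi_u(Q)S$. By detectability there is a stable observer with constant gain, and its error covariance dominates $\phi_t(Q)$. Hence $\phi_t(Q)$ is bounded over $t\ge0$ and $Q\in\mathcal K$.

For a unit vector $v$ and $T\ge1$, put $x_s=\mathcal E_{s,T}(Q)^\top v$ and $E(s)=x_s^\top\phi_s(Q)x_s$. Then $E'(s)\ge x_s^\top R_1x_s\ge\mathsf cE(s)$. With constants independent of $T$, this gives

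$$|x_0|^2\le\mathsf C\int_0^1|x_s|^2ds\le\mathsf CE(1)\le\mathsf Ce^{-\mathsf cT}.$$

We can therefore fix $T_0$ such that $\|\mathcal E_{0,T_0}(Q)\|\le\frac14$ for all $Q\in\mathcal K$.

*One window.* Let $(m^*,P^*)$ be the value at time $(k+1)T_0$ of the solution of (2.1) started from $(\widehat m_k,\widehat P_k)$ at time $kT_0$. Condition on the signal, the data and the runs up to time $kT_0$.

Subtract the trajectory $e^{(t-kT_0)A}\widehat m_k$ from the signal and from all filters, and subtract its contribution from $Y$. The filter equations and both branches of the update commute with this translation. So we may apply Remark A.1 with $\mu=0$ and $c_Y\le\mathsf C(1+|X_{kT_0}-\widehat m_k|^2)$. The translated $m^*$ has second moment at most $\mathsf Cc_Y$.

The smallest singular value of the exact weight is at least $4$. The second branch of the update therefore requires $\widehat\Psi$ to differ from its mean by more than $3$ in norm. This event has probability at most $\mathsf C/N_{\rm tot}$ and is independent of the new data. On the first branch we use (A.13).

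Write $P^\circ$ for the updated covariance before projection, and put $e_k^2=\mathbb E|\widehat m_k-\mathcal M_{kT_0}|^2$. Combining the two branches gives

$$\mathbb E\|P^\circ-P^*\|^2\le\frac{\mathsf C}{N_{\rm tot}},\qquad \mathbb E|\widehat m_{k+1}-m^*|^2\le\frac{\mathsf C(1+e_k^2)}{N_{\rm tot}} . \tag{A.14}$$

*Iteration.* Subtracting two Riccati equations gives

$$\phi_t(Q)-\phi_t(Q')=\mathcal E_{0,t}(Q)(Q-Q')\mathcal E_{0,t}(Q')^\top .$$

So $\phi_{T_0}$ contracts Frobenius distances on $\mathcal K$ by a factor of $\frac1{16}$. Projection onto $\mathcal K$ does not increase the distance to $\mathcal P_{(k+1)T_0}$. By (A.14), it follows that $\sup_k\mathbb E\|\widehat P_k-\mathcal P_{kT_0}\|^2\le\mathsf C/N_{\rm tot}$.

Within the window, the restarted exact filter satisfies

$$d(m_t^*-\mathcal M_t)=(A-P_t^*S)(m_t^*-\mathcal M_t)\,dt+(P_t^*-\mathcal P_t)C^\top R_2^{-1}(dY_t-C\mathcal M_t\,dt).$$

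The innovation in the last term is a Brownian motion with covariance $R_2$, and $P^*_t$ is independent of $Y$. Itô's isometry and (A.14) give

$$e_{k+1}\le\big(\tfrac14+\mathsf CN_{\rm tot}^{-1/2}\big)e_k+\mathsf CN_{\rm tot}^{-1/2}.$$

Since $e_0=0$, the result follows for $N_{\rm tot}$ large enough. ∎

### A.7 Proof of Proposition 3.1

At a jump, $P$ becomes $(I+hPS)^{-1}P$. So $J=\Psi P$ does not jump, while $x$ becomes $x+hSPx$. The values $F^+,D^+$ after the jump satisfy

$$F^+=|x+hSPx|^2+x^\top Px+h\,x^\top PSPx\le\mathsf C(1+w)F,$$

$$D^+=\frac{\det(I+P+hPS)}{\det(I+hPS)}\le\frac{(1+h\|S\|)^d\,D}{1+hw}.$$

Thus $F^+D^+\le\mathsf CFD$, with a constant depending on $h$.

Between jumps, Lemma A.1(i) applies with $S=0$, $\kappa=0$ and $a=c$. Hence $e^{-\mathsf Ct}(F_tD_t)^a$ is a supermartingale for each $a\ge\frac12$ and a suitable $\mathsf C$. The covariance $P$ also has all moments, since its jumps decrease it and $Z$ solves a linear equation between jumps. All the stochastic integrals below are therefore square integrable.

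Put $\dot J=\Psi R_1+JA^\top$. The first two blocks satisfy

$$d\Psi=-\Psi A\,dt+hJS\,d\Pi,\qquad dJ=\dot J\,dt+\Psi\,d\mathbb M.$$

Since $h\Pi_t-t$ is a martingale, their means solve the same linear equation as $(\overline\Psi,\overline J)$.

Now let $K=\Psi m+J\delta$. At a jump, $\Psi m$ increases by $(J-h\dot J_{t-})\delta_{t-}$, and $\delta$ is reset to zero. So $K$ jumps by $-h\dot J_{t-}\delta_{t-}$, and

$$dK=J\,d\widetilde Y+\dot J_{t-}\delta_{t-}(dt-h\,d\Pi)+\Psi\,d\mathbb M\,\delta+N^{-1/2}\Psi\sigma\,d\beta .$$

Given $Y$, the last three terms are martingale increments. The first term is treated as in Step 3 of Section A.3. Hence $\mathbb E[K_t\mid\mathscr F_t]=\overline K_t$. ∎

### A.8 Proof of Theorem 3.3

The matrices $T_k$, $k\ge1$, are i.i.d. They are independent of $Y$ and of the runs with index $0$. Their mean is $I-\gamma\overline\Psi_t^\top\overline\Psi_t$. For every vector $z$,

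$$\mathbb E|T_kz|^2\le(1-2\gamma\mu_1+\gamma^2\mu_2^2)|z|^2=\varrho|z|^2,\qquad \varrho:=1-\gamma\mu_1<p.$$

So the $k$th term of (3.4), including the indicator of $\{L\ge k\}$, has $L^2$ norm at most $\mathsf C(\varrho/p)^{k/2}$. The series converges absolutely in $L^2$, and $\|\mathbb ET_k\|\le\sqrt\varrho<1$. By Proposition 3.1, its conditional mean is

$$\gamma\sum_{k\ge0}\big(I-\gamma\overline\Psi_t^\top\overline\Psi_t\big)^k\,\overline\Psi_t^\top\overline\Psi_t\,(\mathcal P_t,\mathcal M_t)=(\mathcal P_t,\mathcal M_t).$$

Each run takes one step more than its Poisson number of jumps. A sum of a geometric number of such independent variables has a finite exponential moment. ∎
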